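# A GOOD LEARNER HIDES THE VALUE OF PERFECT ADVICE FOR AN EXPONENTIALLY LONG TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Advice is actionable while it beats a fallback that learns from the same evidence. To deploy it, a protocol must also know that it is actionable. We determine how much evidence this takes in a Gaussian model, at false-declaration level $\beta$. Even for perfect advice, the answer is exponential in a power of $1/\beta$. If the fallback's error has sub-Gaussian variance factor $v/t$, every valid rule needs $\exp(\beta^{-\kappa+o(1)})$ observations, where $\kappa\in(0,1]$ solves $(2-\kappa)^2=v\kappa$. The bound covers nonlinear learners and adaptive holdout. Ordinary stochastic approximation and fixed-fraction holdout attain it. For step size $\lambda/t$, the required horizon changes from polylogarithmic to polynomial to exponential as $\lambda$ passes through $1/2$. For the running mean, we find the exact constant and a sharp dimension threshold. Above approximately $14.78\log(1/\beta)$ dimensions, one observation suffices. Below it, the horizon is exponential in an explicit power of $1/\beta$.

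| Fallback | Observations needed to know that perfect advice beats it |
|---|---|
| Step size $\lambda/t$, $\lambda<1/2$ | $\Theta\big((\log(1/\beta))^{1/(1-2\lambda)}\big)$ |
| Step size $1/(2t)$ | $\beta^{-\Theta(1)}$ |
| Mean of every fourth observation | $\exp\big(\beta^{-(4-2\sqrt3)+o(1)}\big)$ |
| Mean of every second observation | $\exp\big(\beta^{-(3-\sqrt5)+o(1)}\big)$ |
| Running mean | $\exp\big((c_D+o(1))/(2\beta)\big)$ |

Table 1: Optimal horizon for success probability $1/2$ in fixed dimension $D$. In every row, the advice is truly better almost surely at all large times.

## 1 INTRODUCTION

Anonymous (2027) studies advice whose certification data also train a fallback learner. That paper calls the advice *actionable* while it improves on the current fallback, and it bounds the probability that certification finishes in time. Its upper bounds allow oracle access to actionability.

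A deployed protocol has no such oracle, so the same paper builds an observable flag from a confidence sequence. In its Gaussian benchmark, replacing the oracle by this flag lowers success from 0.407 to 0.073. The loss could come from a conservative construction, or it could be unavoidable. We therefore ask:

*How much evidence does it take to know that advice beats a learner trained on that evidence?*

Two fixed predictors become easier to compare as data accumulate. A learning fallback behaves differently. Its error shrinks at the same rate as the evaluator's uncertainty, so each doubling of the data poses an equally hard problem. We show that each doubling offers a chance of at most $\beta^{\kappa-o(1)}$ to declare validly, where $\kappa$ depends only on the learner's statistical efficiency. A matching rule shows that the exponent is exact. Thus reliability can be certified after logarithmically many observations, while actionability stays hidden for exponentially many.

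**Paper organization.** Section 3 defines the observable objective. Section 4 gives the general lower bound, its attainment, and the transition at step size $1/(2t)$. Section 5 gives the exact constant and the dimension threshold for the running mean. Section 6 discusses consequences and limits. The appendices contain all proofs.

## 2 CLOSEST RELATED WORK

**Comparison of realized losses.** The model and the observable flag come from Anonymous (2027, Proposition 4 and Appendix G), which proves validity but does not optimize power. The fixed-sample version of our error constraint is the guarantee of the c-value (Trippe et al., 2021, Theorem 2.2). Those authors construct valid comparisons and note that powerful ones may fail to exist. We optimize over all valid rules, including sequential ones. We know of no earlier sample-complexity lower bound for this problem.

**Sequential forecast comparison.** Henzi & Ziegel (2022) test whether one forecaster dominates in every round, and Durand & Wintenberger (2025) study the power of such tests. Choe & Ramdas (2024) estimate average past score differences. These methods give evidence about past rounds. Deployment requires a statement about the current iterate.

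**Estimating loss from reused data.** Bates et al. (2024) show that cross-validation does not track the realized error of least squares. In high dimension, loss can be inferred from the fitting data (Stein, 1981; Li, 1989). That effect explains why dimension helps in Section 5.2. Our contribution there is the exact threshold and the horizon below it.

**Change of measure.** Mixing over scales is classical in sequential testing (Farrell, 1964; Robbins, 1970). Using accuracy at nearby parameters to constrain an estimator goes back to Bahadur (1960), Hájek (1970), and Brown & Low (1996). Our converse combines these ideas at two data-dependent parameters.

## 3 OBSERVABLE ACTIONABILITY

Observations are $r_t=\theta+\epsilon_t$, with independent $\epsilon_t\sim N(0,I_D)$ and unknown $\theta\in\mathbb R^D$. The advice $a\in\mathbb R^D$ is fixed. The filtration $\mathcal F_t$ contains the observations through round $t$ and any independent randomization. A fallback is any adapted sequence $x_t\in\mathbb R^D$. The gain of the advice is
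$$\Delta_t(\theta)=\|x_t-\theta\|^2-\|a-\theta\|^2 .$$
For a margin $m\ge0$, advice is actionable when $\Delta_t(\theta)>m$. We use strict inequality so that a fallback equal to the advice does not count as beaten.

A *level-$\beta$ flag* is a stopping time $\tau\in\{1,2,\dots,\infty\}$ satisfying
$$\sup_{\theta\in\mathbb R^D}P_\theta\big(\tau<\infty,\ \Delta_\tau(\theta)\le m\big)\le\beta. \tag{1}$$
The optimal observable success probability is
$$O_{\beta,T}(\theta)=\sup_\tau P_\theta\big(\tau\le T,\ \Delta_\tau(\theta)>m\big),$$
where the supremum is over level-$\beta$ flags. Advice is *perfect* when $\theta=a$.

Throughout, $\ell=\log(1/\beta)$ and limits are taken as $\beta\downarrow0$. Let $\bar r_t$ be the running mean, and set
$$Z_t=\sqrt t(\bar r_t-a),\qquad X_t=\sqrt t(x_t-a),\qquad u_t=\sqrt t(\theta-a).$$
Then
$$t\Delta_t(\theta)=\|X_t\|^2-2\langle u_t,X_t\rangle,\qquad \frac{dP_\theta}{dP_a}\Big|_{\mathcal F_t}=e^{\langle u_t,Z_t\rangle-\|u_t\|^2/2}. \tag{2}$$

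## 4 LEARNER EFFICIENCY CONTROLS THE OBSERVABLE HORIZON

In this section, the dimension and the fallback are fixed. Constants may depend on them, but not on $\beta$, the margin, or the flag.

### 4.1 ACCURATE AND LINEAR FALLBACKS

**Definition 1 (Accurate fallback).** For $v\ge1$, a fallback is *$v$-accurate* if, for every $v'>v$, there are $K,n_0<\infty$ such that
$$\mathbb E_\theta\max_{n\le t<2n}\exp\Big(\frac{t\|x_t-\theta\|^2}{2v'}\Big)\le K\qquad\text{whenever } n\ge n_0,\ \|\theta-a\|\le1. \tag{3}$$

This condition restricts only the learner's error. The learner may be nonlinear, use the advice, or choose adaptively which observations to hold out.

**Definition 2 (Linear fallback).** Let $x_t=(1-g_t)x_{t-1}+g_tr_t$, with deterministic $x_0$ and gains. Write $\Pi_{i,t}=\prod_{i<k\le t}(1-g_k)$, and let $V_t$ be the variance of one coordinate of $x_t$. The fallback is *linear with factor $v$* if, for some $C$ and $\eta\in(0,1/2]$,
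$$0\le g_t\le\min\{1,C/t\},\qquad \Pi_{i,t}\le C\Big(\frac{i+1}{t}\Big)^{1/2+\eta},\qquad tV_t\to v .$$

The learner of Anonymous (2027) has $g_t=\lambda/(t+t_0)$ with $t_0\ge0$. For $1/2<\lambda\le1+t_0$, it is linear with $v=\lambda^2/(2\lambda-1)$. The mean of every $k$th observation is linear with $v=k$.

**Lemma 1 (Linear fallbacks are accurate).** *A linear fallback with factor $v$ has $v\ge1$ and is $v$-accurate.*

### 4.2 TWO NEIGHBORING WORLDS LIMIT EACH DOUBLING

Define
$$\kappa(v)=\frac{4+v-\sqrt{v^2+8v}}2,\qquad H_t=\frac{\|X_t\|^2}8-\frac{\langle X_t,Z_t\rangle}2 .$$
The number $\kappa(v)$ is the root of $(2-\kappa)^2=v\kappa$ in $(0,1]$. The statistic $H_t$ is the log-likelihood ratio of the advice against the midpoint $(a+x_t)/2$, where advice and fallback tie. For a flag $\tau$, let
$$G_n=\{n\le\tau<2n,\ \|X_\tau\|\le\ell,\ \|Z_\tau\|\le\ell\}.$$

**Lemma 2 (Two worlds).** *For small $\beta$, every fallback and level-$\beta$ flag satisfy*
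$$\mathbb E_a[\mathbf 1_{G_n}e^{-H_\tau}]\le C\ell^{2D}\beta\qquad(n\ge1). \tag{4}$$
*Suppose the fallback is $v$-accurate. Fix $v'>v$, and set $\kappa'=\kappa(v')$ and $s=\kappa'/(1-\kappa')$. Then*
$$\mathbb E_a[\mathbf 1_{G_n}e^{sH_\tau}]\le C\ell^{2D}\qquad(n\ge\ell^3). \tag{5}$$
*Consequently,*
$$P_a(n\le\tau<2n)\le C\ell^{2D}\beta^{\kappa'}\qquad(n\ge\ell^3). \tag{6}$$

The first world is the midpoint. Validity there forces the flag to wait for a large $H_t$. The second world lies on the far side of the advice from the fallback. Accuracy there makes a large $H_t$ rare. Hölder's inequality combines the two constraints.

### 4.3 THE EXACT EXPONENT

The deadline, the advice error, and the margin each limit the useful evidence. They enter through one effective horizon,
$$N=\min\Big\{T,\ \frac1{\|\theta-a\|^2+m}\Big\}.$$

**Theorem 1 (Exact observability exponent).** *Let $\kappa=\kappa(v)$ and $0<\varepsilon<\kappa$. Allow $T\le\infty$, $m\ge0$, and $\theta$ with $\|\theta-a\|\le1$ to depend on $\beta$.*

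*(i) For every $v$-accurate fallback, $\log N\le\beta^{-\kappa+\varepsilon}$ implies $O_{\beta,T}(\theta)\to0$.*

*(ii) For every linear fallback with factor $v$, $\log N\ge\beta^{-\kappa-\varepsilon}$ implies $O_{\beta,T}(\theta)\to1$.*

For perfect advice and zero margin, the critical horizon of a linear fallback is therefore
$$\boxed{T=\exp\big(\beta^{-\kappa(v)+o(1)}\big).}$$
With unlimited data, the advice must instead be correct to $\beta^{-\kappa+o(1)}$ digits. Among all $v$-accurate learners, none has a better exponent than a linear one with factor $v$. In particular, a holdout set gives the same exponent as an equally inefficient step size with no holdout.

The matching rule looks at widely separated times. It waits until the fallback and the running mean lie far from the advice on opposite sides. Every look offers a chance of success, but for any single $\theta$, only one look carries appreciable risk.

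The confidence-ball flag of Anonymous (2027) cannot reach this regime. It fires only when $x_t$ leaves a ball around $\bar r_t$ whose squared radius is at least of order $(\ell+\log t)/t$. For perfect advice and an accurate fallback, summing the tail bound from (3) over dyadic blocks shows that it fires with vanishing probability, even when $T=\infty$.

### 4.4 SLOW UPDATING RESTORES OBSERVABILITY

For $\lambda\le1/2$, the learner's error is of larger order than $t^{-1/2}$, and the exponential delay disappears.

**Theorem 2 (Slow and critical updating).** *Let $g_t=\lambda/(t+t_0)$, $m=0$, and $y>0$.*

*(i) If $0<\lambda<1/2$, then $t^\lambda(x_t-a)$ converges $P_a$-almost surely to a nondegenerate Gaussian vector $\xi$. For $T=\lfloor y\ell^{1/(1-2\lambda)}\rfloor$,*
$$O_{\beta,T}(a)\to P\big(y^{1-2\lambda}\|\xi\|^2>8\big).$$

*(ii) If $\lambda=1/2$, $T=\lfloor\beta^{-y}\rfloor$, and $W$ is standard Brownian motion in $\mathbb R^D$, then*
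$$O_{\beta,T}(a)\to P\Big(\max_{t\le y}\|W_t\|^2>32\Big).$$

In both cases, the optimal threshold for $t\|x_t-a\|^2$ is asymptotically $8\log(1/\beta)$. The baseline value $\lambda=0.15$ in Anonymous (2027) lies in the easiest regime.

## 5 EXACT OBSERVABILITY AND A DIMENSION THRESHOLD FOR THE RUNNING MEAN

In this section, $x_t=\bar r_t$ and $m=0$.

### 5.1 THE EXACT CONSTANT

Let $\bar\Phi$ be the standard normal tail. Define
$$\Lambda(z)=\int_0^1(1-b)^{D/2-1}e^{bz^2/2}\,\bar\Phi\Big(\frac{z(1/2-b)}{\sqrt b}\Big)\frac{db}b,\qquad c_D=\min_{z>0}\Lambda(z). \tag{7}$$
The function $\Lambda$ is positive and continuous on $(0,\infty)$ and diverges at both ends. Hence $0<c_D<\infty$.

**Theorem 3 (Exact success curve).** *Fix $D$. If $\beta\log T\to L\in(0,\infty)$, then*
$$\boxed{O_{\beta,T}(a)\to\min\{1,\ L/c_D\}.}$$

A flag raised at $\|Z_t\|=z$ incurs error $\Lambda(z)$, integrated over the logarithmic scales of $\|\theta-a\|^2$. The total available budget is about $\beta\log T$. An optimal rule flags near the cheapest radius and spreads its starting time evenly over those scales.

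### 5.2 ONE OBSERVATION OR EXPONENTIALLY MANY

For $b\in[1/4,1/2)$, set
$$q(b)=\frac{4b^2}{1-b},\qquad I(b)=\frac{q(b)-1-\log q(b)}2,\qquad F(b)=\log\frac1{2b}-\frac{1-2b}{2(1-b)}.$$
The function $q$ increases, $F$ decreases, and $q(b_*)=1$ at $b_*=(\sqrt{17}-1)/8$. Let
$$\rho_*=1/F(b_*)\approx14.78 .$$
For $0<\rho<\rho_*$, let $b_\rho$ be the smallest $b\ge1/4$ with $\rho F(b)\le1$. Then $b_\rho<b_*$. Define
$$\gamma(\rho)=1-\rho F(b_\rho)+\rho I(b_\rho)>0 .$$

**Theorem 4 (Dimension threshold).** *Suppose $D/\ell\to\rho\in(0,\infty)$.*

*(i) If $\rho>\rho_*$, then $O_{\beta,1}(a)\to1$.*

*(ii) Let $\rho<\rho_*$ and $0<\varepsilon<\gamma(\rho)$. If $\log T\le\beta^{-\gamma(\rho)+\varepsilon}$, then $O_{\beta,T}(a)\to0$. If $\log T\ge\beta^{-\gamma(\rho)-\varepsilon}$, then $O_{\beta,T}(a)\to1$.*

For $\rho\le1/(\log2-1/3)\approx2.78$, the exponent is $\gamma(\rho)=1-\frac\rho2\log\frac43$. Beyond that point it equals $\rho I(b_\rho)$, which tends to zero at $\rho_*$.

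## 6 DISCUSSION

Preserving actionability and observing it are separate obstacles. Perfect advice never loses its advantage at zero margin, yet an accurate learner hides that advantage for exponentially many rounds. Holding out a constant fraction of the data changes only the power of $1/\beta$ in the exponent. In fixed dimension, a polynomial horizon requires giving up accuracy in the sense of Definition 1. Theorem 2 shows that a logarithmic loss in mean-square error is enough.

The matching rules use the unconditional nature of (1), and they serve to establish sharpness rather than as practical procedures. The lower bounds also apply to every stronger guarantee. All results concern Gaussian observations, squared loss, and the limit $\beta\downarrow0$. For $v>1$, we determine the exponent but not the lower-order factors.

## A PROOFS FOR THE OBSERVABLE HORIZON

### A.1 ACCURACY OF LINEAR FALLBACKS

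*Proof of Lemma 1.* Write
$$x_t-\theta=\Pi_{0,t}(x_0-\theta)+Y_t,\qquad Y_t=\sum_{i\le t}g_i\Pi_{i,t}\epsilon_i .$$
The weights sum to $1-\Pi_{0,t}\to1$, so Cauchy–Schwarz gives $v\ge1$. The bias is $o(t^{-1/2})$ uniformly over $\|\theta-a\|\le1$.

For large $n$ and $n\le t<2n$, the bound $g_t\le C/t$ keeps $\Pi_{n,t}$ bounded away from zero. On this block, $Y_t/\Pi_{n,t}$ is a martingale with second moment $O(1/n)$. By Doob's inequality, $M_n=\max_{n\le t<2n}\sqrt t\|Y_t\|$ has bounded mean. Gaussian concentration for suprema (the Borell–TIS inequality) gives
$$P(M_n>\mathbb EM_n+y)\le\exp\Big(-\frac{y^2}{2\max_{n\le t<2n}tV_t}\Big).$$
Since $tV_t\to v<v'$, this proves (3). □

In particular, the running mean is 1-accurate. Its error law does not depend on $\theta$, so it satisfies (3) for every $\theta$, with $n_0=1$.

### A.2 THE TWO-WORLD BOUND

**Lemma 3 (Data-dependent change of measure).** *Fix $R\ge1$ and let $\ell\ge1$. Let $U\in\mathbb R^D$ and $\Psi\ge0$ be $\mathcal F_\tau$-measurable, with $\|U\|\le R\ell$ on $G_n$. Then*
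$$\mathbb E_a\big[\mathbf 1_{G_n}\Psi e^{\langle U,Z_\tau\rangle-\|U\|^2/2}\big]\le C\ell^{2D}\sup_{\|\theta-a\|\le(R+1)\ell/\sqrt n}\mathbb E_\theta\big[\mathbf 1_{G_n}\Psi\,\mathbf 1\{\|u_\tau-U\|<1/\ell\}\big].$$

*Proof.* Average the expectation on the right over $\theta$ uniform in the stated ball. Apply (2) at $\tau$ and exchange the integrals.

For each outcome in $G_n$, the parameters with $\|u_\tau-U\|<1/\ell$ form a ball of radius $1/(\ell\sqrt\tau)$ inside the averaging ball. Its relative volume is at least $(\sqrt2(R+1)\ell^2)^{-D}$. On it, the log-likelihood ratio differs from $\langle U,Z_\tau\rangle-\|U\|^2/2$ by at most $R+2$. □

*Proof of Lemma 2.* Drop the subscript $\tau$. Let $e=X/\|X\|$, taking any unit vector if $X=0$.

For (4), take $U=X/2+e/\ell$ and $\Psi=1$. If $\|u-U\|<1/\ell$, then $2\langle u,X\rangle\ge\|X\|^2$, so the flag is false by (2). The supremum in Lemma 3 is therefore at most $\beta$. On $G_n$, we have $\langle U,Z\rangle-\|U\|^2/2\ge-H-2$. This proves (4).

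For (5), take
$$U=-\frac s2X,\qquad \Psi=\exp\Big(\frac{(\|X-U\|-1/\ell)_+^2}{2v'}\Big).$$
If $\|u-U\|<1/\ell$, then $\Psi\le\exp(\tau\|x_\tau-\theta\|^2/(2v'))$. For $n\ge\ell^3$ and small $\beta$, we have $n\ge n_0$ and the averaging ball has radius at most one. Hence (3) bounds the supremum by $K$. On $G_n$,
$$\log\Psi+\langle U,Z\rangle-\frac{\|U\|^2}2\ge\Big(\frac{(2+s)^2}{v'}-s^2\Big)\frac{\|X\|^2}8-\frac s2\langle X,Z\rangle-C .$$
The identity $(2-\kappa')^2=v'\kappa'$ is equivalent to $(2+s)^2=v's(1+s)$. The right side therefore equals $sH-C$, which proves (5).

Since $(e^{-H})^{\kappa'}(e^{sH})^{1-\kappa'}=1$, Hölder's inequality gives $P_a(G_n)\le C\ell^{2D}\beta^{\kappa'}$. By (3), the probability that $\|X_t\|$ or $\|Z_t\|$ exceeds $\ell$ on the block is at most $Ce^{-\ell^2/(2v')}$. This proves (6). □

### A.3 CONVERSE

*Proof of Theorem 1(i).* Choose $v'>v$ with $\kappa'>\kappa-\varepsilon$. All bounds below are uniform over flags.

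First consider the $O(\log\ell)$ dyadic blocks that start before $\ell^3$. With $P_a$-probability tending to one, $\|X_t\|$ and $\|Z_t\|$ are at most $\ell^{1/4}$ on all of them. Indeed, (3) handles blocks with $n\ge n_0$, and the remaining blocks involve finitely many fixed random variables. On this event $H_t\le\sqrt\ell$. By (4), a flag occurs in these blocks with probability at most
$$o(1)+C(\log\ell)\ell^{2D}\beta e^{\sqrt\ell}=o(1).$$

Fix $M\ge1$. Let $\delta=\|\theta-a\|$ and
$$n_*=n_0+\lceil M/(\delta^2+m)\rceil,\qquad T_*=\min\{T,n_*\}.$$
Then $T_*\le n_0+1+MN$, so there are $O(\beta^{-\kappa+\varepsilon})$ dyadic blocks before $T_*$. Summing (6) gives $P_a(\tau\le T_*)\to0$. The likelihood ratio at time $T_*$ has second moment $e^{T_*\delta^2}\le e^{n_0+1+M}$. Cauchy–Schwarz now gives $P_\theta(\tau\le T_*)\to0$.

If $n_*<\infty$, actionability at a time $t\ge2^jn_*$ requires $t\|x_t-\theta\|^2>2^jM$. By (3), advice is actionable at some time after $n_*$ with probability at most $K\sum_{j\ge0}e^{-2^jM/(2v')}$. Let $\beta\downarrow0$ and then $M\to\infty$. □

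### A.4 ACHIEVABILITY

*Proof of Theorem 1(ii).* Write $\theta_0$ for the parameter in the statement. Set
$$B=2^{\lceil\ell^2\rceil},\qquad J=\lceil\beta^{-\kappa-2\varepsilon/3}\rceil .$$
The rule looks at times $B^j$ for $1\le j\le J$. For small $\beta$, we have $B^{J+1}\le N$. All looks therefore precede $T$, and
$$B^j(\|\theta_0-a\|^2+m)\le1/B. \tag{8}$$

Write $Z^j,X^j,u^j$ for the values at look $j$. Under any $\theta$, the pair $(Z^j,X^j)$ is Gaussian with mean $(u^j,(1-o(1))u^j+o(1))$. Its covariance per coordinate tends to
$$\Sigma=\begin{pmatrix}1&1\\1&v\end{pmatrix}.$$
These errors are uniform in $j$ and $\theta$. By (2) and (8), a false flag at look $j$ requires
$$2\langle u^j,X^j\rangle\ge\|X^j\|^2-1/B. \tag{9}$$

**The looks are nearly independent.** Let $(\tilde Z^j,\tilde X^j)$ be the contribution to $(Z^j,X^j)$ of the noise in rounds $B^{j-1}<i\le B^j$. These pairs are independent centered Gaussians.

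Under $\theta_0$, the remainders have mean $o(1)$ by (8) and variance $O(B^{-2\eta})$ by Definition 2. Hence the new pairs also have covariance tending uniformly to $\Sigma$. Since $JB^{-2\eta}\to0$, Chebyshev's inequality shows that all remainders have norm at most $1/4$ with probability tending to one.

**The case $v>1$.** Fix a unit vector $e$. Define $h>0$ and two target points by
$$\frac{h^2(4-\kappa^2)}{2(1-\kappa)}=1+\frac\varepsilon3,\qquad \zeta=-\kappa h\sqrt\ell\,e,\qquad\chi=(4-2\kappa)h\sqrt\ell\,e .$$
Flag at the first look with $\|Z^j-\zeta\|\le1$ and $\|X^j-\chi\|\le1$. Let
$$Q(u)=\frac{\|\zeta-u\|^2}2+\frac{\|\chi-\zeta\|^2}{2(v-1)}.$$
When $\|u^j\|=O(\sqrt\ell)$, the Gaussian density on the flag region is $\exp(-Q(u^j)+o(\ell))$. Substituting $v-1=(4-\kappa)(1-\kappa)/\kappa$ gives
$$Q(\chi/2)=(1+\varepsilon/3)\ell,\qquad Q(0)=\kappa(1+\varepsilon/3)\ell. \tag{10}$$

For validity, fix any $\theta$ and let $R=4+4h$. The looks fall into three classes.

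1. If $\|u^j\|\le1$, then (9) is impossible on the flag region.
2. At most one look has $1<\|u^j\|\le R\sqrt\ell$, because successive norms have ratio $\sqrt B$. There, (9) forces $\langle u^j,e\rangle\ge\|\chi\|/2-O(1)$. Thus $Q(u^j)\ge Q(\chi/2)-o(\ell)$, and the false-flag probability is at most $\beta^{1+\varepsilon/3-o(1)}$.
3. If $\|u^j\|>R\sqrt\ell$, a flag requires $\|Z^j\|\le\|u^j\|/2$. This has probability at most $e^{-\|u^j\|^2/8}$. These bounds sum to at most $2\beta^2$.

The total is below $\beta$ for small $\beta$.

For power, (10) shows that $\tilde Z^j$ and $\tilde X^j$ fall within $1/2$ of their targets with probability at least $\beta^{\kappa+\varepsilon/3+o(1)}$. At least one of the $J$ independent trials succeeds with probability tending to one. The rule then flags, and it flags falsely with probability at most $\beta$.

**The case $v=1$.** Here $\kappa=1$. At each look with $\|Z^j\|\le2$ and $\|X^j\|\ge1$, flag with independent probability $\beta^{1+\varepsilon/3}$.

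By (9), a false flag requires $\|u^j\|\ge1/4$. The first such look contributes at most $\beta^{1+\varepsilon/3}$. Later looks have $\|u^j\|\ge\sqrt B/4$ and contribute $o(\beta)$ in total, as in the third class above.

The event $\{\|\tilde Z^j\|\le7/4,\ \|\tilde X^j\|\ge5/4\}$ has probability bounded away from zero. Since $J\beta^{1+\varepsilon/3}\to\infty$, the success probability tends to one. □

### A.5 SLOW AND CRITICAL UPDATING

*Proof of Theorem 2.* Let $S=\max_{t\le T}\|X_t\|^2/\ell$. In both cases there are $O(\ell)$ dyadic blocks. Hence $\max_{t\le T}\|Z_t\|\le\ell^{1/4}$ with $P_a$-probability tending to one. Fix $\varepsilon\in(0,1)$.

If this bound holds and $S\le8-\varepsilon$, then $H_t\le(1-\varepsilon/9)\ell$ for all $t\le T$. Summing (4) gives
$$O_{\beta,T}(a)\le P_a(S>8-\varepsilon)+C\ell^{2D+1}\beta^{\varepsilon/9}+o(1).$$

Conversely, flag at the first $t\le T$ with $\|X_t\|^2\ge(8+\varepsilon)\ell$ and $\|Z_t\|\le\ell^{1/4}$. A false flag requires $\|u_t\|\ge\|X_t\|/2$, and hence $\|Z_t-u_t\|^2\ge(2+\varepsilon/5)\ell$. Apply (3) to the running mean with $v'=1+\varepsilon/20$, and sum over blocks. The false-flag probability is $o(\beta)$ uniformly in $\theta$. Therefore
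$$O_{\beta,T}(a)\ge P_a(S\ge8+\varepsilon)-o(1).$$

It remains to identify the limit of $S$. We have $\Pi_{0,t}\sim c_0t^{-\lambda}$ for some $c_0>0$. Under $P_a$,
$$X_t=(1+o(1))\,t^{1/2-\lambda}M_t,\qquad M_t=c_0\Big(x_0-a+\sum_{i\le t}\frac{g_i\epsilon_i}{\Pi_{0,i}}\Big).$$
The increments of $M_t$ are independent Gaussians with coordinate variance asymptotic to $\lambda^2i^{2\lambda-2}$.

For $\lambda<1/2$, these variances are summable. Then $M_t\to\xi$ and $S\to y^{1-2\lambda}\|\xi\|^2$ almost surely. For $\lambda=1/2$, the process $M_t-M_0$ is Brownian motion sampled at times asymptotic to $\frac14\log t$. Brownian scaling gives $S\Rightarrow\frac14\max_{t\le y}\|W_t\|^2$. Both limits have continuous laws, so letting $\varepsilon\downarrow0$ completes the proof. □

## B EXACT RUNNING-MEAN ANALYSIS

### B.1 A MIXTURE IDENTITY

Here $X_t=Z_t$, which is nonzero almost surely. Draw $\theta\sim N(a,\omega I_D)$ and set $b=\omega t/(1+\omega t)$. The marginal likelihood ratio against $P_a$ is $(1-b)^{D/2}e^{b\|Z_t\|^2/2}$. The posterior law of $u_t$ is $N(bZ_t,bI_D)$, and a flag is false exactly when $\langle u_t,Z_t\rangle\ge\|Z_t\|^2/2$.

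Thus, for every bounded set $\mathcal T$ of times, the prior probability of a false flag in $\mathcal T$ equals
$$\mathbb E_a\Big[\mathbf 1\{\tau\in\mathcal T\}(1-b)^{D/2}e^{b\|Z_\tau\|^2/2}\,\bar\Phi\Big(\frac{\|Z_\tau\|(1/2-b)}{\sqrt b}\Big)\Big],\qquad b=\frac{\omega\tau}{1+\omega\tau}. \tag{11}$$
For a level-$\beta$ flag, this is at most $\beta$. We will integrate (11) against $d\omega/\omega=db/(b(1-b))$.

### B.2 THE EXACT CONSTANT

*Proof of Theorem 3.* **Converse.** Let $\Lambda_M$ be the integral in (7) restricted to $1/(M+1)\le b\le M/(M+1)$. Integrate (11) over $1/(MT)\le\omega\le M$. For every $\tau\le T$, this covers the stated range of $b$. Hence
$$P_a(\tau\le T)\inf_{z\ge0}\Lambda_M(z)\le\beta(\log T+2\log M).$$
The functions $\Lambda_M$ are continuous and increase to $\Lambda$, where $\Lambda(0)=\infty$. Also $\Lambda_2(z)\to\infty$ as $z\to\infty$. For $M\ge2$, their sublevel sets are therefore compact and nested, so $\inf\Lambda_M\to c_D$. This gives $\limsup O_{\beta,T}(a)\le L/c_D$.

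**Achievability.** Fix $\varepsilon>0$. Choose a nondegenerate interval $[z_1,z_2]\subset(0,\infty)$ on which $\Lambda\le c_D+\varepsilon$. Under $P_a$, each $\|Z_k\|$ lies in it with the same positive probability. The interval is thus visited infinitely often with positive probability, and hence almost surely by the Hewitt–Savage law.

Choose $M$ so that a visit occurs by time $M$ with probability at least $1-\varepsilon$. The *base rule* flags at the first visit up to time $M$. By rotation invariance, its false-flag probability is a function $f(r)$ of $r=\|\theta-a\|^2$. This function is continuous, vanishes for $r<z_1^2/(4M)$, and decays exponentially as $r\to\infty$. Integrating (11) over all $\omega>0$ gives
$$\int_0^\infty f(r)\frac{dr}r=\int_0^\infty\mathbb Ef(\omega\chi_D^2)\frac{d\omega}\omega\le c_D+\varepsilon .$$

Let $p=\min\{1,L/(c_D+2\varepsilon)\}$ and $A=\sum_{\ell\le n\le T/M}1/n$, so that $A\sim L/\beta$. Choose an integer $n\in[\ell,T/M]$ with probability $p/(nA)$. With the remaining probability, never flag. Apply the base rule to $Z_n,Z_{2n},\dots,Z_{Mn}$.

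By Gaussian scaling, the success probability under $P_a$ is at least $p(1-\varepsilon)$. The false-flag probability at squared distance $r$ is
$$\frac pA\sum_{\ell\le n\le T/M}\frac{f(nr)}n .$$
Since $1/n\le\log n-\log(n-1)$, the sum is bounded by a Riemann sum of $y\mapsto f(e^y)$ with mesh $O(1/\ell)$. Continuity and the tail bounds on $f$ make it at most $c_D+\varepsilon+o(1)$, uniformly in $r$. The rule therefore has level $\beta$ for small $\beta$. Let $\varepsilon\downarrow0$. □

### B.3 THE DIMENSION THRESHOLD

Constants in this subsection do not depend on $D$.

**Lemma 4 (One look).** *For $Z\sim N(u,I_D)$, any $u$, and $b\in[1/4,1/2)$,*
$$P\big(\|Z\|^2\le q(b)D,\ 2\langle u,Z\rangle\ge\|Z\|^2\big)\le e^{-DF(b)}.$$

*Proof.* Let $k=1/(2b)>1$ and $q=q(b)$. The indicator of the event is at most
$$\exp\Big(\frac{k^2-k}2\big(qD-\|Z\|^2\big)+\frac{k-1}2\big(2\langle u,Z\rangle-\|Z\|^2\big)\Big).$$
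Multiplying by the density of $Z$ gives $e^{(k^2-k)qD/2}(2\pi)^{-D/2}e^{-\|kZ-u\|^2/2}$. Its integral is $k^{-D}e^{(k^2-k)qD/2}=e^{-DF(b)}$. □

*Proof of Theorem 4.* **Part (i).** Choose $b\in(b_*,1/2)$ with $\rho F(b)>1$. Flag at time one if $\|Z_1\|^2\le q(b)D$. Lemma 4 gives validity for small $\beta$. Since $q(b)>1$, the law of large numbers gives success probability tending to one.

For part (ii), write $b=b_\rho$ and $\gamma=\gamma(\rho)$, and let $q,I,F$ denote the values at $b$. Then $1/3\le q<1$, and direct substitution gives
$$2(F-I)=-\log(1-b)-q\Big(1-\frac1{4b}\Big). \tag{12}$$

**Converse.** Apply (11) to $\mathcal T=[n,2n)$ and integrate over $1/(8n)\le\omega\le1/n$. The result is at most $\beta\log8$. For each $\tau\in\mathcal T$, the variable $b'=\omega\tau/(1+\omega\tau)$ covers $[1/5,1/2]$.

Keep only $b'\in[b+1/D,b+2/D]$. The bound $\bar\Phi(x)\ge e^{-x^2/2}/(3(1+x))$, valid for $x\ge0$, gives
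$$e^{b'z^2/2}\,\bar\Phi\Big(\frac{z(1/2-b')}{\sqrt{b'}}\Big)\ge\frac{e^{z^2(1-1/(4b'))/2}}{3(1+z)}\ge\frac{e^{z^2(1-1/(4b))/2}}{6\sqrt D}.$$
The last step uses $1/(4b)-1/(4b')\ge1/D$ and $1+z\le2\sqrt D\,e^{z^2/(2D)}$. Hence
$$\mathbb E_a\Big[\mathbf 1\{\tau\in\mathcal T\}(1-b)^{D/2}e^{\|Z_\tau\|^2(1-1/(4b))/2}\Big]\le CD^{3/2}\beta. \tag{13}$$

If $b=1/4$, then (12) and (13) give
$$P_a(\tau\in\mathcal T)\le CD^{3/2}\beta e^{D(F-I)}=\beta^{\gamma-o(1)}.$$

If $b>1/4$, they give the same bound for $P_a(\tau\in\mathcal T,\ \|Z_\tau\|^2\ge qD)$. In this case $\gamma=\rho I$. To control smaller radii, cover $\mathcal T$ by $D$ intervals of the form $[t_1,t_1(1+1/D)]$. For one such interval, set $t_*=t_1/(1-q)$. The Brownian-bridge likelihood ratio
$$(1-t/t_*)^{-D/2}\exp\Big(-\frac{t\|Z_t\|^2}{2(t_*-t)}\Big),\qquad t<t_*,$$
is a mean-one $P_a$-martingale. If $\|Z_t\|^2<qD$ somewhere on the interval, it reaches at least $q^{-D/2}e^{-D(1-q)/2-C}=e^{DI-C}$. Ville's inequality and a union bound give probability at most $CDe^{-DI}=\beta^{\gamma-o(1)}$.

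In either case, each dyadic block carries flag probability at most $\beta^{\gamma-o(1)}$. Summing over $O(\beta^{-\gamma+\varepsilon})$ blocks proves the converse.

**Achievability.** Look at times $B^j$, where $B=2^{\lceil\ell^2\rceil}$ and $1\le j\le J=\lceil\beta^{-\gamma-\varepsilon/2}\rceil$. These times precede $T$ for small $\beta$. Whenever $D/4\le\|Z^j\|^2\le qD$, flag with independent probability
$$\pi=\min\{1,\beta e^{DF}/2\}=\beta^{1-\rho F+o(1)}.$$

A false flag requires $\|u^j\|\ge\sqrt D/4$. By Lemma 4, the first such look contributes at most $\beta/2$. Later looks have $\|u^j\|\ge\sqrt{BD}/4$ and contribute at most $\sum_je^{-\|u^j\|^2/8}=o(\beta)$. The rule is therefore valid.

Under $P_a$, let $\tilde Z^j$ be the standardized sum of the noise in rounds $B^{j-1}<i\le B^j$. These vectors are independent standard Gaussians, and $\mathbb E\|Z^j-\tilde Z^j\|^2\le2D/B$. All $J$ differences thus have norm at most one with probability tending to one. Cramér's theorem for $\chi_D^2$ gives
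$$P\big(\sqrt D/2+1\le\|\tilde Z^j\|\le\sqrt{qD}-1\big)=e^{-DI+o(D)}.$$
Together with the independent coins, this yields $J$ independent trials, each with success probability $\pi e^{-DI+o(D)}=\beta^{\gamma+o(1)}$. At least one succeeds with probability tending to one. □
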